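\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\p}{\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\ld}{logdet}

\title{\bfseries\Large The May--Wigner transition with diffusion\\
as a metal--insulator transition at the band centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study isotropic Brownian motions coupled by diffusion in $d=1,2,3$ dimensions. This is a spatially extended May--Wigner model with Gaussian noise that is white in time. When time is read as one more space coordinate, the model becomes a Hamiltonian in $d+1$ dimensions with static disorder and chiral symmetry. We prove that its zero-energy Kubo conductivity along the $d$ original coordinates equals $4e^2/h$ times the number of unstable directions per unit volume. This holds at every noise strength, for all but countably many relaxation rates. The onset of extensive instability is therefore a transition from an insulator to a metal with finite, non-zero conductivity. Both phases occur for almost every noise strength. They occur for every strength if the noise is of complex Ginibre type, or if $d=1$ and the noise is also white in space. For one real component in the latter case we locate the transition exactly, and show that the zero-energy Green function decays exponentially throughout the insulating phase. The proofs combine a Ward identity due to Galilean invariance with a Thouless formula for determinants per unit volume.
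\end{abstract}

\section{Introduction}
\label{sec:intro}

Products of random matrices decide both whether a large complex system is stable and whether a disordered wire conducts. Ipsen and Schomerus~\cite{IS} made this analogy exact. They took May's model~\cite{May} with couplings that are white in time, and identified its finite-time Lyapunov exponents with the transport exponents of a chiral quantum wire~\cite{MBF}. They also noted where the analogy ends. Stability concerns the largest exponent, whereas transport concerns the exponent closest to zero. Indeed, a wire with finitely many channels is localised on both sides of the stability threshold, apart from isolated critical points~\cite{BMSA}.

In this work we show that the two questions have the same answer once the system is extended in space. The wire then becomes a disordered medium in two, three or four dimensions, and its conductivity at the band centre counts the unstable directions of the dynamical system. Gade and Wegner~\cite{GW} predicted that chiral symmetry allows a metal at the band centre even in two dimensions. We obtain such a metal, and its transition to an insulator, without any small parameter.

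Let us first describe the dynamical system. A perturbation $y(t,x)\in\C^N$, with $x\in\R^d$ and $d\in\{1,2,3\}$, obeys the It\^o equation
\begin{equation}\label{model}
\p_t y=(\Delta-\mu)y+\sigma\,\xi(t,x)\,y .
\end{equation}
Here $\mu\in\R$ is the relaxation rate and $\sigma\ge0$ is the noise strength. The matrix field $\xi$ is centred and Gaussian. Its covariances are $\delta(t-t')R(x-x')$ times those of a real ($\beta=1$) or complex ($\beta=2$) elliptic matrix $X$ with parameter $\tau\in[-1,1]$,
\begin{align*}
\beta=1:&\quad \E[X_{ij}X_{kl}]=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk},\\
\beta=2:&\quad \E[\bar X_{ij}X_{kl}]=\delta_{ik}\delta_{jl},\qquad \E[X_{ij}X_{kl}]=\tau\delta_{il}\delta_{jk}.
\end{align*}
Throughout, either $R$ is a real continuous covariance function with $R(0)=1$, or $d=1$ and $R=\delta$. Without the variable $x$, equation~\eqref{model} is the isotropic Brownian motion of~\cite{IS}, up to the shift of $\mu$ between the It\^o and Stratonovich conventions.

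Let $\Pi(t,s)$ be the propagator of~\eqref{model} at $\mu=0$. Let $\rho_t(\mu)$ be the mean number, per unit volume, of singular values of $\Pi(t,0)$ above $e^{\mu t}$. We shall see that there is a finite, non-increasing, right-continuous function $\rho$ such that $\rho_t\to\rho$ at its points of continuity as $t\to\infty$. We call $\rho(\mu)$ the \emph{density of unstable directions}. The threshold of extensive instability is
\[
\mu_c=\sup\{\mu:\rho(\mu)>0\}.
\]

Next we regard $r=(t,x)$ as a point of a $(d+1)$-dimensional solid, with Hamiltonian
\begin{equation}\label{H}
H=\begin{pmatrix}0&D^*\\ D&0\end{pmatrix},\qquad D=\p_t+\mu-\Delta-\sigma\xi .
\end{equation}
The disorder is now static, and $\mu-\sigma\xi$ is a random mass. For $N=1$ and $\sigma=0$ these are standard models. The case $d=1$ describes two merging Dirac cones in a plane~\cite{MPFG}, and the case $d=2$ describes a nodal-line semimetal~\cite{BHB}. With $G=(H-i\eta)^{-1}$, the Kubo conductivities at zero energy and broadening $\eta>0$ are, in units of $e^2/h$,
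\begin{equation}\label{kubo}
\Sigma_x(\mu,\eta)=2\eta^2\!\int x_1^2\,\E\|G(r,0)\|^2\,dr,\qquad
\Sigma_t(\mu,\eta)=2\eta^2\!\int t^2\,\E\|G(r,0)\|^2\,dr .
\end{equation}
Matrix norms are Hilbert--Schmidt norms. The volume is infinite from the start, and the dc conductivity is the limit $\eta\to0$.

\begin{theorem}\label{thm1}
For every model above, every $\sigma\ge0$ and every $\mu\in\R$,
\[
4\rho(\mu)\le\liminf_{\eta\to0}\Sigma_x(\mu,\eta)\le\limsup_{\eta\to0}\Sigma_x(\mu,\eta)\le4\rho(\mu-0)<\infty .
\]
In particular, for all but countably many $\mu$,
\begin{equation}\label{main}
\lim_{\eta\to0}\Sigma_x(\mu,\eta)=4\rho(\mu).
\end{equation}
Moreover $\p_\mu\Sigma_x=-2\Sigma_t$ for every $\eta>0$, and the measures $\Sigma_t(\mu,\eta)\,d\mu$ converge vaguely to $-2\,d\rho(\mu)$.
\end{theorem}

Thus $\Sigma_x$ stays away from zero and infinity at every $\mu<\mu_c$, and tends to zero at every $\mu>\mu_c$. The next theorem shows that both phases occur. It involves the mean-square growth rate $\mu_2\in[0,\infty)$, defined in~\eqref{mu2}, and the clean density $\rho^0(\mu)=N(2\pi)^{-d}\operatorname{vol}\{k\in\R^d:|k|^2<-\mu\}$.

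\begin{theorem}\label{thm2}
We always have $\mu_c\le\mu_2$, and for $\mu>\mu_2$ the zero-energy Green function $D^{-1}(r,0)$ decays exponentially in mean square. We have $\mu_c>-\infty$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\beta=2$, $\tau=0$, and $\sigma$ is arbitrary. Here $\mu_c\ge0$, and for every $\mu<0$
\[
\rho(\mu)\ge\frac2{d+2}\,\frac{|\mu|}{|\mu|+\mu_2}\,\rho^0(\mu),\qquad \lim_{\sigma\to0}\rho(\mu)=\rho^0(\mu).
\]
\item[(ii)] $d=1$, $R=\delta$, and $\beta,\tau,\sigma$ are arbitrary.
\item[(iii)] The model is arbitrary, and $\sigma$ lies outside a model-dependent set of logarithmic capacity zero. Such a set has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

For the simplest planar Hamiltonian we can give the whole phase diagram.

\begin{theorem}\label{thm3}
Let $d=N=1$ and let $\xi$ be real standard white noise on $\R^2$. Then $\mu_c=-\sigma^4/48$. For every $\mu>\mu_c$ there are $p,c,C>0$ such that $\E|D^{-1}(r,0)|^p\le Ce^{-c|r|}$ for $|r|\ge1$.
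\end{theorem}

Let us compare these statements with earlier work. The vanishing of~\eqref{kubo} is how Fr\"ohlich and Spencer~\cite{FS} expressed the absence of diffusion; see also~\cite{AG}. Rigorous results on the conducting side include diffusion in a weak-coupling limit~\cite{ESY}, dynamical delocalisation in Landau bands~\cite{GKS}, a diffusive phase of a supersymmetric sigma model~\cite{DSZ}, and delocalisation for band matrices whose width grows with the volume~\cite{DYYY}. A recent preprint obtains absolutely continuous spectrum for the weakly disordered Anderson model in three or more dimensions~\cite{OAI}. These statements do not determine the dc conductivity of an infinite system at fixed disorder.

In the physics literature, an exact band-centre conductivity is known for Dirac fermions in a random gauge field~\cite{LFSG,OGM}. It is independent of the disorder, and there is no transition. Localisation transitions in the chiral classes were analysed in~\cite{MDH,KOPM}, in the first case with the help of dimers and directed polymers. Xiao et al.~\cite{Xiao} related the number of positive Lyapunov exponents to a weak topological index; see also~\cite{Mol}. In lattice models of nodal lines they found numerically a phase in which this index is non-zero while the transverse conductivity vanishes. Theorem~\ref{thm1} excludes such a phase for~\eqref{H}.

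Several of our ingredients are borrowed. Imaginary vector potentials come from Hatano and Nelson~\cite{HN}. Galilean invariance is the statistical tilt symmetry of directed polymers, where it is known to protect the tilt modulus~\cite{SVBO,HF}. Lyapunov spectra per unit volume go back to Ruelle~\cite{Ruelle}; see~\cite{BHL} for an operator-algebraic treatment. Our determinant is that of Fuglede and Kadison~\cite{FuK}, as extended by Brown~\cite{Brown}. Its evaluation is a variant of the Thouless formula~\cite{Thouless} and of a theorem of Haagerup and Schultz on powers of an operator~\cite{HS}. Subharmonic lower bounds on Lyapunov exponents are due to Herman~\cite{Herman}. The central new step is to identify the protected modulus with the Kubo conductivity of a Hermitian Hamiltonian, exactly and at every $\eta$.

Section~\ref{sec:setup} constructs $\rho$ and $H$. In section~\ref{sec:ward} we express both conductivities through a single convex function, and in section~\ref{sec:solve} we find its limit, which proves Theorem~\ref{thm1}. Theorems~\ref{thm2} and~\ref{thm3} are proved in section~\ref{sec:phase}, and we end with some open problems. The appendix contains the facts about traces and determinants that we use.

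\section{Finite-time Lyapunov exponents and the chiral Hamiltonian}
\label{sec:setup}

The purpose of this section is to define $\rho$ and $H$, and to describe $H$ by operators that involve the evolution over bounded times only.

Let $g_u(x)=(4\pi u)^{-d/2}e^{-|x|^2/4u}$. Iterating Duhamel's formula gives the kernel of the propagator as a Wiener chaos series,
\[
\Pi(t,x;s,y)=g_{t-s}(x-y)\,W(t,x;s,y),\qquad W=1+\sum_{n\ge1}\sigma^nW_n .
\]
The term $W_n$ is the $n$-fold time-ordered It\^o integral of $\xi$ along a Brownian bridge from $(s,y)$ to $(t,x)$, averaged over the bridge. Put $u=t-s$. By the It\^o isometry, $\E\|W_n\|^2$ is at most $(Cu)^n/n!$ for continuous $R$. For $R=\delta$ it is at most $(C\sqrt u)^n/\Gamma(\frac{n+1}2)$; see e.g.~\cite{AKQ}. Hypercontractivity then gives
\begin{equation}\label{moments}
\big(\E\|W-1\|^q\big)^{1/q}\le C_q\,u^{1/4}e^{C_qu}\qquad(q<\infty),
\end{equation}
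locally uniformly even for complex $\sigma$. The series also gives the composition law $\Pi(t,t')\Pi(t',s)=\Pi(t,s)$.

Since the noise is white in time, the sheared field $\xi^v(t,x)=\xi(t,x+vt)$ has the same law as $\xi$. A shear maps Brownian bridges to Brownian bridges, so
\begin{equation}\label{galilei}
W[\xi](t,x+vt;s,y+vs)=W[\xi^v](t,x;s,y).
\end{equation}
This is Galilean invariance. In particular the law of $W$ depends only on $u$. Writing $W(u)$ for a variable with this law, we set
\begin{equation}\label{mu2}
\mu_2=\limsup_{u\to\infty}\frac1{2u}\log\E\|W(u)\|^2 .
\end{equation}

A random operator on $L^2(\R^{1+d};\C^N)$ is called covariant if translating the noise by a vector in $\mathbb Z\times\R^d$ translates the operator. The essentially bounded covariant operators form a von Neumann algebra. It carries the faithful normal semifinite trace $\T A=\E\operatorname{Tr}(1_\Lambda A1_\Lambda)$, where $\Lambda$ is the unit cube; see e.g.~\cite{LPV}. The corresponding trace for operators on $L^2(\R^d;\C^N)$ is denoted by $\T_x$. For either trace we write $\|A\|_p^p=\T|A|^p$ and $\I_q=\bigcap_{q\le p<\infty}L^p$. Our operators are unbounded, and their sums and products are taken in the algebra of measurable operators (see the appendix).

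To estimate norms, let $p$ be even, and suppose that a covariant kernel satisfies $(\E\|A(r,r')\|^p)^{1/p}\le\kappa(r-r')$ with $\kappa$ integrable. Write $\T(A^*A)^{p/2}$ as an integral and apply H\"older's inequality to the expectation. This gives $\|A\|_p\le C\|\hat\kappa\|_{L^p}$. The same bound and dominated convergence show that truncations of the kernel converge in $L^p$, which defines $A$, and that products are given by composing kernels. For $\kappa=1_{t>0}\,t^\alpha e^{-mt}g_{2t}(x)$ we have $\hat\kappa\propto(m+i\omega+2|k|^2)^{-1-\alpha}$, and hence
\begin{equation}\label{kernel}
\|A\|_p\le C\,m^{-1-\alpha+(1+d/2)/p}\qquad\text{if}\quad p(1+\alpha)>1+d/2 .
\end{equation}
The same argument in $\R^d$ gives $\Pi(t,s)\in\I_2$, and then $\Pi(t,s)\in\I_1$ by the composition law.

We can now define the Lyapunov spectrum. Put $\rho_t(\mu)=\T_x1_{(e^{\mu t},\infty)}(|\Pi(t,0)|)$ and
\[
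F_t(\mu)=\int_\mu^\infty\rho_t(\mu')\,d\mu'=\frac1t\,\T_x\log_+\big|e^{-\mu t}\Pi(t,0)\big| .
\]
By Horn's inequality~\eqref{horn} and stationarity, $tF_t$ is subadditive in $t$. It is also bounded for $1\le t\le2$. Hence $F_t$ converges to a finite, convex, non-increasing function $F\ge0$, locally uniformly in $\mu$. We define $\rho(\mu)=-F'(\mu+0)$. Convexity gives $\rho_t\to\rho$ at points of continuity.

We shall also need that
\begin{equation}\label{Fsmooth}
F(\mu)=\lim_{t\to\infty}\frac1t\,\T_xf\big(|e^{-\mu t}\Pi(t,0)|\big)
\quad\text{for }f(a)=\log(1+a)\text{ and }f(a)=\tfrac12\log(1+a^2).
\end{equation}
Both limits exist by subadditivity, and $\log_+a\le\frac12\log(1+a^2)\le\log(1+a)$. On the other hand, Horn's inequality bounds the first expression at time $kt$ by $(kt)^{-1}\T_x\log(1+|e^{-\mu t}\Pi(t,0)|^k)$. As $k\to\infty$ this tends to $F_t(\mu)$ by dominated convergence, which proves~\eqref{Fsmooth}.

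We turn to the Hamiltonian. Let $a(t,s)=a(t+1,s+1)$ be a bounded scalar kernel supported on $t>s$, with sufficiently fast exponential decay in $t-s$. Let $\Op(a)$ be the operator with kernel
\[
a(t,s)\,e^{-\mu(t-s)}\Pi(t,x;s,y).
\]
It lies in $L^4$ by~\eqref{kernel}. The composition law gives $\Op(a)\Op(a')=\Op(aa')$, where $aa'$ is the product of integral operators on the time axis. Algebraic identities between such operators and periodic functions of time may therefore be checked in the \emph{scalar case}, where there is no variable $x$ and $e^{-\mu(t-s)}\Pi$ is replaced by $1$.

For large $m$ let $K_m=\Op(e^{-m(t-s)})$. This is Duhamel's formula for $(D+m)^{-1}$, and $K_m-K_{m'}=(m'-m)K_mK_{m'}$. In particular the null space of $K_m$ does not depend on $m$. We claim that it is trivial. Let $K_m^0$ be the operator without noise. By~\eqref{moments} and~\eqref{kernel} with $\alpha=1/4$, we have $\|mK_m-mK^0_m\|_{12}\to0$ as $m\to\infty$. If $e$ is a projection of finite trace with $K_me=0$, it follows that $mK_m^0e\to0$ in $L^2$. But $mK^0_m\to1$ boundedly and strongly, so $e=0$. The same argument applies to $K_m^*$. Thus
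\[
D=K_m^{-1}-m
\]
is closed and densely defined, and~\eqref{H} is self-adjoint. By the resolvent identity, $D$ does not depend on $m$.

It remains to parametrise the graph of $D$. Let $\chi$ equal $1$ on $(-\infty,\frac32]$ and $0$ on $[2,\infty)$, and let it be linear in between. Define
\[
M=\Op\big(\chi(t-\lfloor s\rfloor)\big),\qquad Z=\Op\big(-\chi'(t-\lfloor s\rfloor)\big),\qquad\theta(t)=t-\lfloor t\rfloor .
\]
In the scalar case, for $j\le t<j+1$,
\[
(Mf)(t)=\int_j^tf+\chi(t-j+1)\int_{j-1}^jf,\qquad (Zf)(t)=-\chi'(t-j+1)\int_{j-1}^jf .
\]
Thus $\psi=Mf$ is continuous, with $\psi(j)=\int_{j-1}^jf$ and $\psi'=(1-Z)f$. Since $\int_{j-1}^j(\psi+\theta\psi')=\psi(j)$, we recover $f$ as
\[
f=\psi'+Z(\psi+\theta\psi').
\]
Conversely, define $f$ by this formula for any $\psi\in H^1(\R)$. Then $\int_{j-1}^jf=\psi(j)$ and $(1-Z)f=\psi'$, so $Mf=\psi$. In terms of the columns and the row
\[
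V=\begin{pmatrix}\eta M\\1-Z\end{pmatrix},\qquad
V_m=\begin{pmatrix}\eta K_m\\1-mK_m\end{pmatrix},\qquad
J=\big(\eta^{-1}Z,\ 1+Z\theta\big),
\]
we have proved the identities
\begin{equation}\label{bezout}
JV=1,\qquad V_m=VJV_m,\qquad V=V_m(1-Z+mM).
\end{equation}

The first identity shows that
\[
S=V^*V=|1-Z|^2+\eta^2M^*M
\]
has an inverse with $S^{-1}\le JJ^*$. Indeed, the polar decomposition $V=US^{1/2}$ gives $S^{-1/2}=JU$. The other two identities show that $V$ and $V_m$ have the same range projection. Hence $P=VS^{-1}V^*$ is the orthogonal projection onto the graph $\{(\eta\psi,D\psi)\}$. The usual formula for a graph projection now gives
\begin{equation}\label{PG}
P=\begin{pmatrix}\eta^2(D^*D+\eta^2)^{-1}&\eta D^*(DD^*+\eta^2)^{-1}\\
\eta D(D^*D+\eta^2)^{-1}&1-\eta^2(DD^*+\eta^2)^{-1}\end{pmatrix},\qquad
\eta G=\begin{pmatrix}iP_{11}&P_{12}\\P_{21}&i(1-P_{22})\end{pmatrix}.
\end{equation}

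By~\eqref{kernel}, $M\in\I_4$. To see that $Z\in\I_1$, identify sequences $(c_j)$ of functions of $x$ with functions that are constant in $t$ on each interval $[j,j+1)$. Write $\Pi_\mu(t,s)=e^{-\mu(t-s)}\Pi(t,s)$. Then $Z=Z_1Z_2$, where for $j\le t<j+1$
\begin{equation}\label{factor}
(Z_1c)(t)=-\chi'(t-j+1)\,\Pi_\mu(t,j+\tfrac14)\,c_j,\qquad
(Z_2f)_j=\int_{j-1}^j\Pi_\mu(j+\tfrac14,s)f(s)\,ds ,
\end{equation}
and $Z_1$ vanishes on the orthogonal complement of the step functions. Split $Z_1$ at time $j+\frac38$ and $Z_2$ at time $j+\frac18$. Each becomes a product of two kernels with bounded range in time and a Gaussian bound in space. Such kernels lie in $\I_2$, so $Z_1,Z_2,Z\in\I_1$.

\section{Ward identity for the conductivity}
\label{sec:ward}

In this section we show that both conductivities are derivatives of one function of $\mu$. We do so by switching on a complex vector potential.

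For $w=(\mu,z)\in\C^2$, replace $\Pi_\mu$ in the definitions of $M,Z,V,S,P$ by
\[
\Pi_w(t,x;s,y)=e^{-\mu(t-s)-z(x_1-y_1)}\,\Pi(t,x;s,y).
\]
The composition law is preserved, and with it the identity $JV=1$ and the bound $S^{-1}\le JJ^*$. The operator $Z$ is holomorphic in $w$ with values in $\I_1$, and $M$ is holomorphic with values in $\I_4$. Each derivative multiplies the kernel by $t-s$ or $x_1-y_1$, and so gains at least a factor $(t-s)^{1/2}$ in the Gaussian bound. By~\eqref{kernel} with $\alpha=1/2$, all derivatives of $M$ lie in $\I_2$. Here we use $d\le3$.

Imaginary shifts of $w$ act by conjugation with a plane wave. Hence the derivatives of $P$ with respect to $\Im z$ and $\Im\mu$ are $-i[x_1,P]$ and $-i[t,P]$. They belong to $L^2$, because every term in them contains a derivative of $V$ or $V^*$. By~\eqref{PG}, the integrals~\eqref{kubo} are therefore finite and equal to
\begin{equation}\label{kuboP}
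\Sigma_x=2\,\Big\|\frac{\p P}{\p\Im z}\Big\|_2^2,\qquad
\Sigma_t=2\,\Big\|\frac{\p P}{\p\Im\mu}\Big\|_2^2,
\end{equation}
evaluated at real $\mu$ and $z=0$.

Real shifts of $z$ are controlled by Galilean invariance. The map
\[
A[\xi](t,x;s,y)\longmapsto A[\xi^{-v}](t,x+vt;s,y+vs)
\]
preserves covariance, products, adjoints and the $L^2$ norm of kernels. It is thus a trace-preserving automorphism. For real $b$ we have
\[
g_u(x+2bu\,e_1)=e^{-b^2u-bx_1}g_u(x).
\]
Together with~\eqref{galilei}, this shows that the automorphism with $v=2b\,e_1$ maps $\Pi_{(\mu-b^2,0)}$ to $\Pi_{(\mu,b)}$. Conjugation with a plane wave is a trace-preserving automorphism as well. Consequently every trace formed from $M$, $Z$ and their adjoints depends on $w$ only through
\begin{equation}\label{tilde}
\tilde\mu=\Re\mu-(\Re z)^2 .
\end{equation}

We would like to apply this to $\T\log S$, but the term $\eta^2\T M^*M$ diverges at short times when $d\ge2$. We therefore subtract its value at $w=0$, and put
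\[
Q(w)=\int_0^1dt\int_{-\infty}^tds\;\chi(t-\lfloor s\rfloor)^2
\Big(\|\Pi_w(t,s)\|_2^2-\|\Pi(t,s)\|_2^2\Big).
\]
With $u=t-s$, a Gaussian integration gives
\begin{equation}\label{L2}
\|\Pi_w(t,s)\|_2^2=e^{-2\tilde\mu u}\,(8\pi u)^{-d/2}\,\E\|W(u)\|^2 .
\end{equation}
The integrand of $Q$ and all its derivatives in $w$ are thus $O(u^{1-d/2})$, which is integrable. It follows that $Q$ is a smooth function of $\tilde\mu$ alone, so the subtraction respects the symmetry. It also follows that $\p\bar\p Q=\|\p M\|_2^2$, where $\p$ is the holomorphic derivative in either $\mu$ or $z$.

With $\varphi(a)=a-1-\log a$, our regularised version of $\frac12\T\log S$ is
\begin{equation}\label{Phi}
\Phi_\eta=\tfrac12\Big(-\T\varphi(S)+\T\big(|1-Z|^2-1\big)+\eta^2Q\Big).
\end{equation}
It is a smooth function of $\tilde\mu$ alone, which we write as $\Phi_\eta(\tilde\mu)$. Applying $\p\bar\p$ to the last two terms in the bracket gives $\|\p Z\|_2^2+\eta^2\|\p M\|_2^2=\|\p V\|_2^2$. Lemma~\ref{lem:curv} of the appendix and~\eqref{kuboP} then yield
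\[
\Sigma_x=8\,\p_z\bar\p_z\,\Phi_\eta(\tilde\mu),\qquad\Sigma_t=8\,\p_\mu\bar\p_\mu\,\Phi_\eta(\tilde\mu).
\]
Since $4\p\bar\p$ is the Laplacian, inserting~\eqref{tilde} gives
\begin{equation}\label{ward}
\Sigma_x(\mu,\eta)=-4\,\Phi_\eta'(\mu),\qquad\Sigma_t(\mu,\eta)=2\,\Phi_\eta''(\mu).
\end{equation}

This is the Ward identity. It shows that $\Phi_\eta$ is convex and that $\p_\mu\Sigma_x=-2\Sigma_t$. A conductivity is in general a second derivative, which convergence of convex functions does not control pointwise. Galilean invariance has turned $\Sigma_x$ into a first derivative.

\section{Solving for the conductivity at the band centre}
\label{sec:solve}

We now prove the Thouless formula
\begin{equation}\label{thouless}
\lim_{\eta\to0}\Phi_\eta(\mu)=F(\mu)\qquad(\mu\in\R).
\end{equation}
For $A\in1+\I_1$ we write $\ld A=\T\log|A|\in[-\infty,\infty)$.

The first step is to remove the broadening. Put $S_0=|1-Z|^2$. Since $\T\varphi$ is lower semicontinuous in $L^2$, we have $\liminf_{\eta\to0}\T\varphi(S)\ge\T\varphi(S_0)$. For the opposite bound let $0<\epsilon<1$, and consider
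\[
\tilde S=\max(S_0,\epsilon)+aM^*M,\qquad0\le a\le\eta^2\le1 .
\]
By~\eqref{derivative} and the inequality $1-\tilde S^{-1}\le\tilde S-1$,
\[
\frac d{da}\T\varphi(\tilde S)=\T\big[(1-\tilde S^{-1})M^*M\big]\le\|\tilde S-1\|_2\,\|M\|_4^2\le C,
\]
uniformly in $\epsilon$. At $a=0$ we have $\T\varphi(\tilde S)\le\T\varphi(S_0)$. Integrating in $a$, and using semicontinuity as $\epsilon\to0$, we get $\T\varphi(S)\le\T\varphi(S_0)+C\eta^2$. With~\eqref{Phi} and Lemma~\ref{lem:det}, this proves
\begin{equation}\label{strobe}
\lim_{\eta\to0}\Phi_\eta(\mu)=\ld(1-Z)=\ld(1-B),\qquad B=Z_2Z_1 .
\end{equation}

By~\eqref{factor}, $B$ is the evolution over one unit of time,
\[
(Bc)_{j+1}=\Pi_\mu(j+\tfrac54,j+\tfrac14)\,c_j .
\]
Hence $B^n$ has the same singular value distribution under $\T$ as $e^{-\mu n}\Pi(n,0)$ has under $\T_x$, away from zero. Moreover, conjugation with $e^{i\alpha\lfloor t\rfloor}$ is a trace-preserving automorphism that maps $B$ to $e^{i\alpha}B$.

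The second step is to check that the determinant in~\eqref{strobe} is not zero. Apply Lemma~\ref{lem:curv} to the column with entries $(1-\zeta B)/\sqrt{1+\epsilon^2}$ and $\epsilon/\sqrt{1+\epsilon^2}$. It shows that
\[
\zeta\longmapsto\T\log\frac{|1-\zeta B|^2+\epsilon^2}{1+\epsilon^2}
\]
is subharmonic. This function is radial and vanishes at the origin, so it is non-negative. Letting $\epsilon\to0$, with monotone convergence on either side of $|1-B|=1$, we find $\ld(1-B)\ge0$.

By Lemma~\ref{lem:det}, $1-B$ and its adjoint are then injective, and $\T\log_+|(1-B)^{-1}|<\infty$. In particular the inverse is measurable. Put $Y=(1-B)^{-1}-1=B(1-B)^{-1}$. From~\eqref{snumbers} and the bound $\log(1+aa')\le a+\log_+a'$ we obtain $\T\log(1+|Y|)<\infty$.

The third step is to pass to high powers of $B$. With $\omega$ running over the $n$th roots of unity,
\[
1-B^n=\prod_\omega(1-\omega B),\qquad
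Y_n:=(1-B^n)^{-1}-1=\frac1n\sum_\omega\big[(1-\omega B)^{-1}-1\big].
\]
All factors in the product have the same determinant, and all terms in the sum have the same singular values as $Y$. Multiplicativity gives
\[
n\ld(1-B)=\ld(1-B^n)=\T\log_+|1-B^n|-\T\log_+|1+Y_n| .
\]
The last term comes from the small singular values of $1-B^n$. By~\eqref{snumbers} and Rotfel'd's inequality~\eqref{rotfeld},
\[
\T\log_+|1+Y_n|\le\T\log(1+|Y_n|)\le n\,\T\log\big(1+|Y|/n\big).
\]
This is $o(n)$ by dominated convergence. The singular values of $1-B^n$ and $B^n$ differ by at most one, so
\[
\frac1n\,\T\log_+\frac{|B^n|}2-o(1)\ \le\ \ld(1-B)\ \le\ \frac1n\,\T\log(1+|B^n|).
\]
The first term on the left is $F_n(\mu+n^{-1}\log2)$, which tends to $F(\mu)$. The right side tends to $F(\mu)$ by~\eqref{Fsmooth}. This proves~\eqref{thouless}.

Theorem~\ref{thm1} now follows. The convex functions $\Phi_\eta$ converge pointwise to the finite function $F$. Therefore all limit points of $\Phi'_\eta(\mu)$ lie between $F'(\mu-0)$ and $F'(\mu+0)$, and $\Phi_\eta''\to F''$ vaguely as measures. By~\eqref{ward}, these are the assertions about $\Sigma_x$ and $\Sigma_t$.\qed

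\section{The stability phase diagram}
\label{sec:phase}

Theorem~\ref{thm1} reduces the phase diagram of $H$ to the question of where $F$ vanishes. We treat the general model first, and then the scalar model in the plane.

\begin{proof}[Proof of Theorem~\ref{thm2}]
We begin with a criterion for the insulator. Suppose that, for some $p>0$,
\begin{equation}\label{criterion}
e^{-\mu t}\|\Pi(t,0)\|_p\quad\text{decays exponentially as }t\to\infty .
\end{equation}
Then $F(\mu)=0$, because $\log_+a\le a^p/p$. Moreover $Z^{n+1}=Z_1B^nZ_2$, so H\"older's inequality shows that $\sum_nZ^n$ converges in measure to $(1-Z)^{-1}$. The description of the graph by $V$ then gives $D^{-1}=\sum_nMZ^n$. In the scalar case $\sum_{n<k}MZ^n=\p_t^{-1}(1-Z^k)$, whose kernel equals $1$ for $0<t-s\le k-1$. The kernels of the partial sums thus stabilise, and
\begin{equation}\label{green}
D^{-1}(t,x;s,y)=1_{t>s}\,e^{-\mu(t-s)}g_{t-s}(x-y)\,W(t,x;s,y).
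\end{equation}
By~\eqref{L2}, the criterion holds with $p=2$ when $\mu>\mu_2$. Hence $\mu_c\le\mu_2$. For such $\mu$ the root mean square of $D^{-1}(r,0)$ is at most $Ce^{-ct}g_t(x)$, which decays exponentially in $|r|$.

For the lower bounds we replace $\sigma$ by a complex number $\zeta$ and write $F(\mu,\zeta)$. The chaos series is entire in $\zeta$ with values in $\I_2$. By Lemma~\ref{lem:curv}, the continuous function
\[
\tilde F_t(\mu,\zeta)=\frac1{2t}\,\T_x\log\big(1+|e^{-\mu t}\Pi(t,0)|^2\big)
\]
is plurisubharmonic on $\C^2$. By subadditivity and~\eqref{Fsmooth}, it decreases to $F(\Re\mu,\zeta)$ along $t=2^k$. So $F(\Re\mu,\zeta)$ is plurisubharmonic too.

In case (i), $e^{i\alpha}\xi$ has the same law as $\xi$. Hence $F(\mu,\cdot)$ is radial and subharmonic, and $F(\mu,\sigma)$ decreases to $F(\mu,0)$ as $\sigma\downarrow0$. For $\mu<0$ this gives
\[
(\mu_2-\mu)\rho(\mu)\ge F(\mu,\sigma)\ge F(\mu,0)=\frac2{d+2}\,|\mu|\,\rho^0(\mu).
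\]
The convergence $\rho\to\rho^0$ follows from convexity in $\mu$.

For case (iii) we use Kiselman's minimum principle~\cite{Kis}. It states that if a plurisubharmonic function of $(\mu,\zeta)\in\C^2$ does not depend on $\Im\mu$, then its infimum over $\mu$ is subharmonic in $\zeta$ or identically $-\infty$. We apply it to
\[
\Psi(\zeta)=\inf_{\mu\in\R}\big(F(\mu,\zeta)+\mu\big).
\]
The formula for $F(\mu,0)$ shows that $\Psi(0)$ is finite. Thus $\Psi$ is subharmonic, and the set $\{\Psi=-\infty\}$ has capacity zero. Outside this set $F(\mu,\sigma)\ge\Psi(\sigma)-\mu$, so that $\mu_c\ge\Psi(\sigma)>-\infty$.

In case (ii), the rescaling $(t,x)\mapsto(\lambda^2t,\lambda x)$ multiplies $\sigma$ by $\lambda^{1/2}$ and all growth rates by $\lambda^2$. If $\mu_c$ were $-\infty$ for one $\sigma>0$, it would be so for all $\sigma>0$. This contradicts (iii).
\end{proof}

For Theorem~\ref{thm3} we use two known results on the scalar stochastic heat equation, whose kernel is positive. They are due to Amir, Corwin and Quastel~\cite{ACQ} and to Das and Tsai~\cite{DT}, respectively. In our normalisation they state that, as $t\to\infty$,
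\begin{equation}\label{kpz}
\frac{\log W(t)}t\to-\frac{\sigma^4}{48}\ \text{ in probability},\qquad
\frac{\log\E W(t)^p}t\to\frac{\sigma^4(p^3-p)}{48}\ \text{ for every }p>0 .
\end{equation}
The first limit is the growth rate of a single localised perturbation. Theorem~\ref{thm3} thus says that $\mu_c$ is also the stability threshold in the ordinary sense.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\mu>-\sigma^4/48$, and choose an integer $n\ge2$ such that $p=2/n$ satisfies $\sigma^4(p^2-1)/48<\mu$. We verify~\eqref{criterion}. Let $1_j$ be the indicator function of $[j,j+1)$. For a covariant operator $A$ on $L^2(\R)$ put
\[
[A]_q=\sum_{j\in\mathbb Z}\E\,\|1_0A1_j\|_{S_q}^p\qquad(p\le q\le\infty),
\]
where $S_q$ is the usual Schatten class. The $p$th powers of these quasi-norms are subadditive. Hence $\|A\|_p^p\le[A]_p$, and $[AA']_q\le[A]_{q'}[A']_{q''}$ for independent $A,A'$ with $1/q=1/q'+1/q''$. By~\eqref{moments}, $[\Pi(t,s)]_2<\infty$. Cutting a unit time interval into $n$ pieces gives $[\Pi(1,0)]_p<\infty$, and so
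\[
\|\Pi(t+3,0)\|_p^p\le C\,[\Pi(t+2,0)]_\infty .
\]

Now split off the first and the last unit of time from $\Pi(t+2,0)$, and condition on the middle factor. Let $m_{ij}$ be the integral of the middle kernel over $[i,i+1)\times[j,j+1)$. The product is an integral of rank-one operators against this positive kernel. By~\eqref{moments}, the conditional mean of $\|1_0\Pi(t+2,0)1_k\|_{S_\infty}$ is at most $C\sum_{i,j}e^{-ci^2-c(j-k)^2}m_{ij}$. Jensen's inequality and stationarity give
\[
[\Pi(t+2,0)]_\infty\le C\sum_j\E\,m_{0j}^p .
\]
Under the same conditioning we apply Minkowski's inequality, which is reversed for positive functions when $p\le1$. It gives $\E\,\Pi(t+2,0;0,j)^p\ge c\,\E\,m_{0j}^p$. Altogether,
\[
\|\Pi(t+3,0)\|_p^p\le C\,\E W(t+2)^p\sum_jg_{t+2}(j)^p .
\]
The sum grows at most polynomially, so~\eqref{kpz} implies~\eqref{criterion}. Hence $\mu_c\le-\sigma^4/48$. The decay of $\E|D^{-1}(r,0)|^p$ follows from~\eqref{green} and~\eqref{kpz}.

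For the lower bound we confine perturbations to disjoint intervals. For an open interval $I$, let $\Pi^I$ be the propagator obtained by killing the bridges that leave $I$. If $I_1<\dots<I_k$ are disjoint and $x_i,y_i\in I_i$, then almost surely
\begin{equation}\label{KM}
\det\big[\Pi(t,x_i;0,y_j)\big]_{i,j=1}^k\ge\prod_{i=1}^k\Pi^{I_i}(t,x_i;0,y_i).
\end{equation}
For spatially mollified noise this follows from the Feynman--Kac and Karlin--McGregor formulae~\cite{KMc,OW}. The determinant is the positive weight of all non-intersecting families of paths, and the right side retains only some of them. The chaos series converge in mean square when the mollification is removed, so~\eqref{KM} persists.

Fix a bounded interval $I\supset[0,1]$, tile the line with its translates, and group these into blocks of $k$ tiles. Let $A=e^{-\mu t}\Pi(t,0)$, and let $A_k$ be its block-diagonal part. Then $\|A-A_k\|_2\to0$ as $k\to\infty$, where traces are taken per unit length. The function $\sqrt{\log(1+a^2)}$ is Lipschitz, so $\T_x\log(1+|A_k|^2)\to\T_x\log(1+|A|^2)$. On one block, the Fredholm determinant of $1+|A_k|^2$ is a sum of integrated squares of minors. Keep the minors whose two sets of points occupy the same tiles, with one point of each set per occupied tile. By~\eqref{KM}, the determinant is at least $\prod_i(1+e^{-2\mu t}\|\Pi^{I_i}(t,0)\|_{S_2}^2)$. Jensen's inequality now gives
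\begin{equation}\label{tube}
\tilde F_t(\mu,\sigma)\ge\frac1{|I|}\Big(\frac{a_I(t)}t-\mu\Big),\qquad
a_I(t)=\int_0^1\!\!\int_0^1\E\log\Pi^I(t,x;0,y)\,dx\,dy .
\end{equation}

We need to know that $a_I(t)>-\infty$. This is the lower-tail estimate of Moreno Flores~\cite{MF}, and we recall why killing does not affect it. For mollified noise, $\log\Pi^I$ is a convex function of the underlying white noise. The bounds on the chaos terms control the second moments of $\Pi^I$ and of its gradient, uniformly in the mollification and in $x,y\in[0,1]$. The mean of $\Pi^I$ is bounded below. By the Paley--Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $\log\Pi^I\ge-C$ and the gradient of $\log\Pi^I$ has norm at most $C$. Convexity gives $\log\Pi^I\ge-C(1+\delta)$ everywhere, where $\delta$ is the Cameron--Martin distance to this event. By Gaussian isoperimetry, $\log\Pi^I$ therefore has a Gaussian lower tail, uniformly in the mollification.

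Restricting the intermediate point in the composition law to $[0,1]$, and applying Jensen's inequality, shows that $a_I$ is superadditive. We may thus pass to the limit in~\eqref{tube} along multiples of $t$, and obtain $\mu_c\ge a_I(t)/t$. As $I\uparrow\R$, monotone convergence gives
\[
\mu_c\ge t^{-1}\big(\E\log W(t)-O(\log t)\big)\qquad(t\ge2).
\]
For integer $t$, the same use of Jensen's inequality at every integer time bounds $\log\Pi(t,0;0,0)$ from below by a sum of $t$ variables with bounded second moments. The negative parts of $t^{-1}\log W(t)$ are therefore uniformly integrable. The first limit in~\eqref{kpz} yields $\mu_c\ge-\sigma^4/48$.
\end{proof}

\section{Conclusions and open problems}

We have shown that isotropic Brownian motions coupled by diffusion are extensively unstable precisely when the associated chiral Hamiltonian conducts along $x$ at zero energy, except possibly at the threshold itself. The conductivity is then finite, and it equals $4\rho(\mu)\,e^2/h$ wherever $\rho$ is continuous. For the planar Hamiltonian with a real white-noise mass, this metal occupies the region $\mu<-\sigma^4/48$, and the zero-energy Green function is exponentially localised for $\mu>-\sigma^4/48$.

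Ipsen and Schomerus asked for the critical exponents of the stability--instability transition. By~\eqref{main}, the exponent with which $\rho$ vanishes in the extended system is also the conductivity exponent of a metal--insulator transition. When $R\equiv1$, the propagator is the heat kernel times one isotropic Brownian motion. Then $\rho(\mu)\propto\sum_k(\lambda_k-\mu)_+^{d/2}$, with the equidistant exponents $\lambda_k$ of~\cite{Newman,IS}, and the exponent is $d/2$. For the model of Theorem~\ref{thm3}, replica calculations~\cite{EK} and simulations~\cite{MSK} of non-intersecting polymers indicate that $\rho$ vanishes linearly. This would make the conductivity exponent equal to one. We have not proved this, nor that $\rho$ is continuous.

Several other questions remain. We expect the exceptional set in Theorem~\ref{thm2}(iii) to be empty. Outside the setting of Theorem~\ref{thm3}, we have not shown exponential localisation for $\mu_c<\mu\le\mu_2$. The conductivity along $t$ has been determined only after smoothing in $\mu$. Finally, our argument needs both chiral symmetry and Galilean invariance, and it gives no information about non-zero energies or lattice models.

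\appendix

\section{Traces and determinants per unit volume}

In this appendix $\T$ is a faithful normal semifinite trace on a von Neumann algebra, extended to matrices over the algebra in the usual way. We first recall some facts from~\cite{FK}. A closed, densely defined affiliated operator $A$ is measurable if its singular values
\[
s_\ell(A)=\inf\{c\ge0:\T1_{(c,\infty)}(|A|)\le\ell\},\qquad\ell>0,
\]
are finite. With closed sums and products, the measurable operators form a complete topological $*$-algebra under convergence in measure. For continuous increasing $f$ with $f(0)=0$, we have $\T f(|A|)=\int_0^\infty f(s_\ell(A))\,d\ell$. H\"older's inequality holds for all positive exponents, $\|\cdot\|_p^p$ is subadditive for $p\le1$, and
\begin{gather}
|s_\ell(1+A)-s_\ell(A)|\le1,\qquad s_{2\ell}(AA')\le s_\ell(A)\,s_\ell(A'),\label{snumbers}\\
\T\log(1+|A+A'|)\le\T\log(1+|A|)+\T\log(1+|A'|).\label{rotfeld}
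\end{gather}
If in addition $f(e^a)$ is convex in $a$, and $A_1,\dots,A_k\in L^2$, then
\begin{equation}\label{horn}
\T f(|A_1\cdots A_k|)\le\int_0^\infty f\big(s_\ell(A_1)\cdots s_\ell(A_k)\big)\,d\ell .
\end{equation}
We also use the standard bound $\|f(A)-f(A')\|_2\le\operatorname{Lip}(f)\|A-A'\|_2$ for self-adjoint $A,A'$. It applies to singular values through the self-adjoint matrix with off-diagonal entries $A$ and $A^*$.

Let $\B$ consist of the measurable operators for which all the norms $(\int_0^1s_\ell^p\,d\ell)^{1/p}$, $1\le p<\infty$, are finite. Equivalently, $\B$ is the sum of the bounded operators and $\I_1$. By H\"older's inequality, $\B$ is an algebra, each $\I_q$ is an ideal in it, $\I_4\I_4\subset\I_2$ and $\I_2\I_2\subset\I_1$. All these products are continuous.

For positive $S\in1+\I_2$ with $S^{-1}\in\B$, and $\varphi(a)=a-1-\log a\ge0$, we have
\[
\varphi(S)=\int_0^1a\,(S-1)^2\big(1+a(S-1)\big)^{-1}da .
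\]
The inverses here are bounded by $1+S^{-1}$. The resolvent identity and cyclicity of the trace therefore give
\begin{equation}\label{derivative}
d\,\T\varphi(S)=\T\big[(1-S^{-1})\,dS\big]
\end{equation}
along any smooth family in $1+\I_2$ whose inverses are locally bounded in $\B$. For a family that is smooth in $1+\I_1$, this reads $d\,\T\log S=\T[S^{-1}dS]$.

On all positive $S\in1+\I_2$, the functional $\T\varphi(S)\in[0,\infty]$ is lower semicontinuous in $L^2$. Indeed, it is the supremum over $k$ of $\|f_k(S)\|_2^2$, where $f_k=\min(\sqrt\varphi,k)$ is Lipschitz.

\begin{lemma}\label{lem:curv}
Let $V(\zeta)$ be a holomorphic column with entries in $\B$, such that $\p V$ is holomorphic with entries in $\I_2$. Suppose that $S=V^*V\in1+\I_2$ and that $S^{-1}$ is locally bounded in $\B$. Put $P=VS^{-1}V^*$. Then
\[
\|\p V\|_2^2-\p\bar\p\,\T\varphi(S)=\frac12\,\Big\|\frac{\p P}{\p\Im\zeta}\Big\|_2^2 .
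\]
If $S$ is smooth in $1+\I_1$, the left side equals $\p\bar\p\,\T\log S$, so that $\T\log S$ is subharmonic.
\end{lemma}

\begin{proof}
Write $V'=\p V$. By~\eqref{derivative}, $-\p\,\T\varphi(S)=\T[(S^{-1}-1)V^*V']$. Applying $\bar\p$ and adding $\T[V'^*V']$, we find that the left side equals
\[
\T\big[S^{-1}V'^*V'\big]-\T\big[S^{-1}V'^*VS^{-1}V^*V'\big]=\T\big[S^{-1}V'^*(1-P)V'\big].
\]
This is $\|\p P\|_2^2$, because $\p P=(1-P)V'S^{-1}V^*$. Finally $\p P/\p\Im\zeta=i\,\p P-i(\p P)^*$. The two terms are orthogonal in $L^2$, since $\p P=(1-P)(\p P)P$.
\end{proof}

The next lemma is classical for bounded operators~\cite{FuK,Brown}. We include the argument for the unbounded ones that occur here.

\begin{lemma}\label{lem:det}
For $A,A'\in1+\I_1$ we have $\ld A^*=\ld A$ and $\ld(AA')=\ld A+\ld A'$. For $Z_1,Z_2\in\I_1$ we have $\ld(1-Z_1Z_2)=\ld(1-Z_2Z_1)$.
\end{lemma}

\begin{proof}
The operators $A^*A$ and $AA^*$ have the same spectral distribution on $(0,\infty)$, and $\T(A^*A-1)=\T(AA^*-1)$. Their null spaces therefore have equal trace, which gives the first claim. If $A$ or $A'$ has a non-trivial null space, then so does $AA'$ or its adjoint, and both sides of the second claim are $-\infty$. Otherwise the polar parts are unitary. Replacing $A$ by $|A|$ and $A'$ by $|A'^*|$, we may assume that both are positive.

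Suppose first that their inverses lie in $\B$, and put $S_a=1+a(A^2-1)$. By~\eqref{derivative}, $\T\log(A'S_aA')$ and $\T\log S_a$ have the same derivative for $0\le a\le1$. This proves the claim in that case.

In general put $A_\epsilon=\max(A,\epsilon)$ and $A'_\epsilon=\max(A',\epsilon)$. The functional $\T\log S$ is increasing on positive elements of $1+\I_1$. This follows by applying~\eqref{derivative} to $(S+\epsilon)/(1+\epsilon)$ and letting $\epsilon\to0$. Hence
\[
\ld(AA')\le\ld(A_\epsilon A')=\ld(A'A_\epsilon)\le\ld(A'_\epsilon A_\epsilon)=\ld A_\epsilon+\ld A'_\epsilon .
\]
The right side decreases to $\ld A+\ld A'$. The reverse inequality holds because $A_\epsilon A'_\epsilon-AA'\to0$ in $\I_1$, and because $2\ld A=\T(|A|^2-1)-\T\varphi(|A|^2)$ is upper semicontinuous.

The last claim follows from
\[
\begin{pmatrix}1&0\\Z_2&1\end{pmatrix}\begin{pmatrix}1&0\\0&1-Z_2Z_1\end{pmatrix}\begin{pmatrix}1&Z_1\\0&1\end{pmatrix}
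=\begin{pmatrix}1&Z_1\\0&1\end{pmatrix}\begin{pmatrix}1-Z_1Z_2&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\Z_2&1\end{pmatrix},
\]
since the triangular factors are invertible in $1+\I_1$ and so have finite $\ld$.
\end{proof}

\end{document}
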